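# FROM A SCALAR OBSERVATION TO COUNTERFACTUAL IDENTIFIABILITY IN LATENT STRUCTURAL CAUSAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counterfactual guarantees for latent structural causal models (SCMs) rest on abduction: the decoder is injective, so a record reveals the exogenous variables of its unit. We ask whether the guarantees survive when the record is too small to do so. In the model of Anonymous (2027), an index modulates Gaussian exogenous variables in an unknown way, and each non-root node receives one perfect intervention with unknown target. We prove that this design identifies the graph, the mechanisms, the decoder and every counterfactual distribution for an open dense set of proper decoders. This holds for any number of latent variables, even when the observation is one real number. Against any smooth model class with $p$ parameters, $p+1$ random index values suffice, and linear growth in $p$ is necessary. An infinite sequence of index values suffices against all models whose Gaussian parameters stay in a compact set. Lossy decoding also creates a new obstruction: at an exceptional intervention value, of which each node has at most one, an edge can reverse without changing the data.

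## 1 INTRODUCTION

A patient's chart holds one severity score, produced by many interacting processes. What would the score have been had one of those processes been blocked? Many states of the patient give the same score, so the answer is a distribution. It depends on the joint law of two outcomes that are never seen together.

Anonymous (2027) identify such joint laws for latent SCMs by crossing two labels. An *exogenous index* changes only the law of the noise, and a *mechanism regime* changes only the mechanisms. Their counterfactual distribution pushes one draw of the noise through several worlds, so its definition needs no inverse. Their identification proof needs one from its first step, since it compares two models through the change of coordinates between their decoders.

This raises a question: **does the crossed design identify counterfactuals when abduction is impossible?** We show that it does. The probability of any observable event, as a function of the Gaussian means and variances, solves $n$ heat equations. For a generic decoder, these are the only second-order equations shared by all events. They determine how the index acts on the noise, up to affine maps and a constant shift of the variances. An event that confines the noise to a bounded set rules out the shift. Deconvolution then recovers the outcome of every regime as a function of the same exogenous variables, although no unit's exogenous variables are ever recovered. Our contributions are:

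1. **Joint laws without abduction.** We identify the joint law of the outcomes across regimes, with no injectivity or monotonicity assumption on either model (Theorem 1).
2. **The latent SCM from one scalar.** One perfect intervention per non-root node then gives the full isomorphism, and with it unseen counterfactuals and natural effects (Theorem 2). The conditions on the decoder are generic in every output dimension (Proposition 3).
3. **Tightness.** We exhibit the failure of quadratic decoders, the reversal of an edge, and a linear lower bound on the number of index values (Proposition 4).

## 2 RELATED WORKS

**Counterfactual identification:** Point identification is known for bijective mechanisms (Nasr-Esfahany et al., 2023; Chen & Du, 2025), and fails in general for multi-dimensional noise (Nasr-Esfahany & Kiciman, 2023). Braun et al. (2026) use a covariate that plays the role of the index, with outcome maps that are diffeomorphisms. Wu & Mao (2025) identify joint laws of categorical outcomes from several trials, assuming that the treated outcome is independent of the trial given the untreated outcome. We assume neither invertibility nor that conditional independence. We assume Gaussian noise instead.

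**Identifiability of latent causal models:** Results based on auxiliary variables or interventions usually require injective mixing (Khemakhem et al., 2020; Buchholz et al., 2023; Liu et al., 2024). So does Anonymous (2027), the closest work. Existing relaxations use piecewise affine mixing that is injective on some region (Kivva et al., 2022), temporal context that restores the lost information (Chen et al., 2024), or linear mixing (Wang & Seigal, 2024).

**Tools:** The symmetries of the heat equation are classical (Olver, 1993), and the same equation governs non-identifiability of Gaussian mixtures (Nguyen & Nguyen, 2026). Lemma A2 is a differential counterpart of the squaring argument of Sorrenson et al. (2020). Deconvolution along a known shift of the noise appears in Berkson error models (Schennach, 2013); here the shift is unknown. Counting experiments against parameters follows Sontag (2002), and Lemma A3 uses a desingularization device familiar from Wilkie (1996).

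## 3 LATENT SCMS WITH LOSSY DECODERS

**The model:** Let $\Theta=\mathbb R^n\times(0,\infty)^n$. For $\theta=(\mu,q)\in\Theta$, let $\gamma_\theta$ denote the law $\prod_i\mathcal N(\mu_i,q_i)$ and also its density. Definitions 1–3 adapt those of Anonymous (2027) by dropping injectivity and smoothness.

**Definition 1** (Latent SCM). *A latent SCM $\mathcal M$ generates the observation at index value $u\in\mathcal U$ and in regime $v\in\mathcal V$ by*
$$z_i=m_i^v(z_{\mathrm{pa}(i)})+\varepsilon_i,\qquad x=f(z),\qquad \varepsilon\sim\gamma_{\theta(u)}.$$
*Its **structure** consists of a directed acyclic graph on $[n]$, continuous mechanisms $m_i^v$, and a continuous decoder $f:\mathbb R^n\to\mathbb R^d$ with $d\ge1$. Its **table** is the map $\theta:\mathcal U\to\Theta$. Models under comparison share $n$, $d$, the countable set $\mathcal U$ and the finite set $\mathcal V$. They are **observationally equivalent** if $x$ has the same law in both for every $(u,v)$.*

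The solution map $g^v:\varepsilon\mapsto z$ is a homeomorphism that preserves Lebesgue measure. Put $F^v=f\circ g^v$. Hats mark the objects of a competing model.

An intervention $\iota$ replaces the equation at each of its targets by $z_i=c+\varepsilon_i$ (perfect), $z_i=c$ (do), or $z_i=\tilde m_i(z_{\mathrm{pa}(i)})+\varepsilon_i$ (soft). It yields maps $g^v_{[\iota]}$ and $F^v_{[\iota]}$.

**Definition 2** (Counterfactual consistency). *A **counterfactual distribution** is the joint law of finitely many outcomes $F^{v_k}_{[\iota_k]}(\varepsilon)$ under one draw $\varepsilon\sim\gamma_{\theta(u)}$, empty interventions allowed. We write $\mathcal M\sim_{\rm CF}\widehat{\mathcal M}$ if all these laws agree under one intervention correspondence. Such a correspondence permutes the nodes and translates intervention values and functions by continuous bijections at each node.*

Let $\mathcal G$ be the group of maps $\Phi(\varepsilon)_{\sigma(i)}=a_i\varepsilon_i+b_i$, with $\sigma$ a permutation and $a_i\neq0$. It acts on $\Theta$ by $\gamma_{\Phi\theta}=\Phi_\#\gamma_\theta$.

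**Definition 3** (Isomorphism). *We write $\mathcal M\sim_{\rm LSI}\widehat{\mathcal M}$ if there are $\Phi,\Phi_z\in\mathcal G$ with the same $\sigma$ and $a_i$, such that $\sigma$ is a graph isomorphism and, for all $u,v$,*
$$\hat\theta(u)=\Phi\theta(u),\qquad \hat g^v\circ\Phi=\Phi_z\circ g^v,\qquad \hat f\circ\Phi_z=f.$$

**The index:** We fix the true structure and draw the entries $\theta(u)$ independently from an arbitrary density on $\Theta$. The synthetic tables of Anonymous (2027) are drawn in this way. The entries are not observed.

A **smooth class with $p$ parameters** is a family of structures indexed by $w$ in an open set $W\subset\mathbb R^p$, such that $\int e^{ik\cdot\widehat F_w^v}\,d\gamma_\theta$ is $C^\infty$ in $(w,\theta)$ for all $k,v$. Networks of fixed architecture with tanh, softplus or SiLU activations qualify, by dominated convergence. Any single structure is a smooth class with $p=0$.

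**Definition 4** (Admissible competitors). *We consider two settings.*

*(a) A smooth class with $p$ parameters is fixed before the table is drawn, and $|\mathcal U|\ge p+1$. A competitor is **admissible** if its structure is in the class. Its table is arbitrary and does not count towards $p$.*

*(b) $\mathcal U$ is infinite. A competitor is **admissible** if its table lies in some compact subset of $\Theta$. Its structure is arbitrary.*

Our almost sure statements extend at once to countable unions of classes in (a), for example over graphs and intervention targets.

## 4 COUNTERFACTUALS ACROSS THE OBSERVED REGIMES

Call a bounded set of the form $f^{-1}(B)$, with $B$ Borel, a **window**. Let $\mathcal P$ be the space of polynomials of degree at most two in the sufficient statistics $(\varepsilon_i,\varepsilon_i^2)_{i\le n}$. Its dimension is $2n^2+2n+1$.

**Assumption 1** (For identifying the outcome maps).

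*(i) **(windows)** Countably many windows cover $\mathbb R^n$.*

*(ii) **(visibility)** For some $\theta\in\Theta$, no nonzero $P\in\mathcal P$ satisfies $\mathbb E_\theta[P(\varepsilon)\mid F^v(\varepsilon)]=0$ for all $v$.*

Condition (i) holds if $f$ is injective. It also holds if $f$ is *proper*, meaning that $|f(z)|\to\infty$ as $|z|\to\infty$. Condition (ii) asks only that each polynomial in $\mathcal P$ leave some trace in the observation.

**Theorem 1** (Joint laws without abduction; proof in Appendix B). *Let $\mathcal M$ satisfy Assumption 1. With probability one over its table, the following holds for every admissible, observationally equivalent $\widehat{\mathcal M}$. For each $u$ there is $\Phi_u\in\mathcal G$ with*
$$\hat\theta(u)=\Phi_u\theta(u),\qquad \widehat F^v\circ\Phi_u=F^v\quad\text{for all }v.\tag{1}$$
*In particular, the joint law of $(F^v(\varepsilon))_{v\in\mathcal V}$ given $u$ is the same in both models.*

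The competitor need not satisfy Assumption 1. The proof also makes no use of additive noise. It applies to arbitrary Borel outcome maps satisfying (ii), provided some set $(F^v)^{-1}(B)$ is bounded and has positive measure. The maps in (1) then agree almost everywhere. Thus it also covers discrete potential outcomes driven by multi-dimensional noise.

## 5 REACHING LATENT SCM ISOMORPHISM

To answer questions about unseen interventions, we must split each $F^v$ into a decoder and mechanisms.

**Assumption 2** (Regimes). *Both models share a reference regime $v_0$ and a set $\mathcal D\subset\mathcal V$ of designated regimes. In each model, every reference mechanism depends on each of its parents, and $\mathcal D$ is in bijection with the non-root nodes. The regime of node $i$ differs from $v_0$ only in replacing $m_i^{v_0}$ by a constant $c_i$. The bijection and the constants are unknown.*

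This is Assumption 2 of Anonymous (2027), except that we require every edge to be active in the reference regime.

**Assumption 3** (For identifying the targets and the table).

*(i) **(asymmetry)** The identity is the only $\Phi\in\mathcal G$ with $F^v\circ\Phi=F^v$ for all $v$.*

*(ii) **(off-centre values)** For each non-root $i$, some window $E$ has $\int_E\big(m_i^{v_0}(z_{\mathrm{pa}(i)})-c_i\big)\,dz\ne0$.*

Given the decoder and the reference mechanisms, (ii) excludes at most one value of $c_i$. Indeed, over a window of positive measure the integral is a nonconstant affine function of $c_i$. For an injective decoder, Assumptions 1 and 3 hold automatically under Assumption 2.

**Theorem 2** (Isomorphism under lossy decoding; proof in Appendix C). *Let $\mathcal M$ satisfy Assumptions 1–3. With probability one over its table, every admissible, observationally equivalent $\widehat{\mathcal M}$ satisfying Assumption 2 has $\mathcal M\sim_{\rm LSI}\widehat{\mathcal M}$. Hence $\mathcal M\sim_{\rm CF}\widehat{\mathcal M}$. The total, natural direct and natural indirect effects on a latent variable $z_Y$, whenever they exist, agree up to the common factor $a_Y$.*

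The hypotheses put no lower bound on the dimension of the observation.

**Proposition 3** (Generic decoders; proof in Appendix D). *Fix $n,d\ge1$, mechanisms satisfying Assumption 2, and a proper continuous $f_0:\mathbb R^n\to\mathbb R^d$. Give the continuous decoders at bounded distance from $f_0$ the uniform metric. Then Assumptions 1 and 3 hold on an open dense set of these decoders.*

For $d=1$, a generic scalar summary therefore determines a latent SCM of any size.

## 6 TIGHTNESS

**Proposition 4** (Three obstructions; proof in Appendix E). *Let $n=2$. In each case below, both models satisfy Assumption 2 and are observationally equivalent, but $\mathcal M\not\sim_{\rm CF}\widehat{\mathcal M}$.*

*(a) **(visibility)** There are two structures with proper quadratic decoders such that every table for the first is matched by a table for the second. The relation (1) fails.*

*(b) **(edge reversal)** Let $f(z)=(z_1+e^{i\pi/6}z_2)^3\in\mathbb C\cong\mathbb R^2$. Give both models this decoder, any common table, and the designated regime $z=\varepsilon$. Let their reference regimes be*
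$$\mathcal M:\ z=(\varepsilon_1,\ \varepsilon_2-\sqrt3\,z_1),\qquad \widehat{\mathcal M}:\ z=(\varepsilon_1-\sqrt3\,z_2,\ \varepsilon_2).$$
*The model $\mathcal M$ satisfies every assumption except 3(ii).*

*(c) **(number of index values)** There is a structure with $d=1$, satisfying Assumptions 1–3, with the following property. For every $M$, some smooth class with $p=4M$ parameters supplies such a competitor for every table in a nonempty open subset of $\Theta^M$.*

In (b), the two models agree even on the joint law across regimes, yet their edges point in opposite directions. Theorem 2 is therefore not a formal consequence of Theorem 1. By (c), the bound $p+1$ is optimal up to a factor of about four among bounds that depend on $p$ alone.

## 7 CONCLUSION

Crossing an exogenous index with mechanism regimes identifies counterfactual distributions even when no unit can be abducted. More index values can replace the dimensions missing from the observation. The main **limitations** are that the noise is Gaussian, that all of it is modulated by the index, and that both models have the same latent dimension. Unmodulated observation noise is not covered. The results concern population laws, and the proof uses deconvolution and analytic continuation, so we claim no finite-sample rate.

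## A NOTATION

A *test* is a pair $\lambda=(v,\phi)$, where $\phi(x)$ is $\cos(k\cdot x)$ or $\sin(k\cdot x)$ with $k\in\mathbb Q^d$. These countably many functions determine finite signed measures on $\mathbb R^d$. Put
$$h_\lambda(\theta)=\int\phi(F^v(\varepsilon))\,\gamma_\theta(\varepsilon)\,d\varepsilon,\qquad h=(h_\lambda)_\lambda.$$
Observational equivalence says that $h(\theta(u))=\hat h(\hat\theta(u))$ for all $u$. Each $h_\lambda$ is real analytic on $\Theta$ and is annihilated by the heat operators
$$L_i=\partial_{\mu_i}^2-2\partial_{q_i},\qquad i\in[n].$$
The same holds for $\hat h_\lambda$.

For $r\in[0,\infty)^n$, let $K_r$ be convolution with $\mathcal N(0,\operatorname{diag}r)$, where a zero variance means no smoothing. If all $r_i>0$, then $K_r$ is injective on $L^\infty$, by completeness of the Gaussian location family.

## B PROOF OF THEOREM 1: JOINT LAWS WITHOUT ABDUCTION

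**Roadmap.** Lemma A1 finds all second-order equations satisfied by $h$. Lemma A2 treats two models that match along an open set of parameters. Lemma A3 extracts such an open set from $p+1$ random matches. Assumption 1 is in force throughout.

**Lemma A1** (Only the heat equations). *There is a closed null set $Z\subset\Theta$ with the following property. Let $\theta\notin Z$, and let $D$ be a constant-coefficient operator of order at most two with $(Dh_\lambda)(\theta)=0$ for all $\lambda$. Then $D$ is a linear combination of $L_1,\dots,L_n$.*

*Proof.* Let $I$ be the set of exponents of the monomials spanning $\mathcal P$. These monomials are $\varepsilon_i^k$ with $0\le k\le4$, and $\varepsilon_i^k\varepsilon_j^l$ with $i\ne j$ and $k,l\in\{1,2\}$.

Write $\partial_\mu^\alpha\gamma_\theta=H_\alpha\gamma_\theta$. The polynomial $H_\alpha$ is a nonzero multiple of $\varepsilon^\alpha$ plus a combination of its proper divisors. Hence $(H_\alpha)_{\alpha\in I}$ is a basis of $\mathcal P$. Assumption 1(ii) therefore says that the matrix $(\partial_\mu^\alpha h_\lambda)_{\alpha\in I,\lambda}$ has rank $|I|$ at some point. Choose a minor of size $|I|$ that is nonzero there. It is analytic, so its zero set $Z$ is closed and null.

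Subtract a combination of the $L_i$ from $D$ to remove all terms $\partial_{\mu_i}^2$. The remaining terms are multiples of the identity, $\partial_{\mu_i}$, $\partial_{q_i}$, $\partial_{\mu_i}\partial_{q_i}$, $\partial_{q_i}^2$, and products of two derivatives at different nodes. On $h_\lambda$ we may substitute $\partial_{q_i}=\frac12\partial_{\mu_i}^2$. This turns the listed operators into nonzero multiples of distinct $\partial_\mu^\alpha$ with $\alpha\in I$. Outside $Z$, all their coefficients must vanish. □

**Lemma A2** (Rigidity). *Let $\theta_0\notin Z$. Let $\psi$ be a smooth map from a neighbourhood of $\theta_0$ into $\Theta$ with $\hat h\circ\psi=h$. Then some $\Phi\in\mathcal G$ satisfies $\psi(\theta_0)=\Phi\theta_0$ and $\widehat F^v\circ\Phi=F^v$ for all $v$.*

*Proof.* *Step 0 (local inverse).* If the derivative of $\psi$ at $\theta_0$ kills a vector $\xi$, then $\partial_\xi h_\lambda(\theta_0)=0$ for all $\lambda$. Lemma A1 gives $\xi=0$. So $\psi$ has a smooth inverse $\chi:(\hat\mu,\hat q)\mapsto(\mu,q)$ on an open box around $\psi(\theta_0)$, with values outside $Z$. On this box $\hat h=h\circ\chi$.

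*Step 1 (heat operators correspond).* Put $\xi_j=\partial\chi/\partial\hat\mu_j$. The chain rule gives
$$0=\widehat L_j\hat h_\lambda=\nabla^2h_\lambda[\xi_j,\xi_j]+\nabla h_\lambda\cdot\widehat L_j\chi.$$
By Lemma A1, at each point there are numbers $\kappa_i$ with
$$\xi_j\xi_j^\top=\sum_i\kappa_i\,e_{\mu_i}e_{\mu_i}^\top,\qquad \widehat L_j\chi=-2\sum_i\kappa_i\,e_{q_i}.$$
The first matrix has rank one, so $\xi_j$ is a nonzero multiple of a single $e_{\mu_i}$. The $\xi_j$ are independent, so $j\mapsto i$ is a permutation. By continuity it is constant on the box. Relabel it to the identity and write $\xi_j=s_je_{\mu_j}$. Then
$$\frac{\partial\mu_i}{\partial\hat\mu_j}=s_j\delta_{ij},\qquad \frac{\partial q_i}{\partial\hat\mu_j}=0,\qquad \frac{\partial q_i}{\partial\hat q_j}=s_j^2\delta_{ij},\qquad \widehat L_j\mu_i=0.$$

The second and third equations show that $s_j$ does not depend on $\hat\mu$. The first and fourth then give $\partial\mu_i/\partial\hat q_j=0$ for all $i,j$. By the first again, $s_j$ does not depend on $\hat q$. Thus, for constants $o_i$ and $t_i$,
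$$\mu_i=s_i\hat\mu_i+o_i,\qquad q_i+t_i=s_i^2\hat q_i.$$
Equivalently, $\psi(\mu,q)=\Phi(\mu,q+t)$ near $\theta_0$, for some $\Phi\in\mathcal G$.

*Step 2 (deconvolution).* Fix $v$ and a Borel set $B$, and put
$$E=(F^v)^{-1}(B),\qquad \widehat E=(\widehat F^v\circ\Phi)^{-1}(B).$$
With $q$ the variance vector of $\theta_0$, Step 1 gives $K_q1_E=K_{q+t}1_{\widehat E}$ on an open set of means. By analyticity this holds for all means. Write $t=t^+-t^-$ in positive and negative parts. The vector $q-t^-=\min(q,q+t)$ is positive, so we may cancel $K_{q-t^-}$:
$$K_{t^-}1_E=K_{t^+}1_{\widehat E}\quad\text{almost everywhere}.\tag{2}$$

*Step 3 (the variance shift vanishes).* By Assumption 1(i), choose $B$ so that $E$ is bounded and has positive measure. Integrating (2) gives $|\widehat E|=|E|$.

Suppose $t_i>0$. The left side of (2) is not smoothed in coordinate $i$, so it vanishes for large $|\varepsilon_i|$. The right side has positive integral over $\{|\varepsilon_i|>R\}$ for every $R$. This contradiction gives $t^+=0$.

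Now $\|K_{t^-}1_E\|_2^2=|\widehat E|=\|1_E\|_2^2$. If $t^-\ne0$, the Fourier multiplier of $K_{t^-}$ is below one almost everywhere, which contradicts Plancherel's theorem. Hence $t=0$.

Equation (2) now gives $1_E=1_{\widehat E}$ almost everywhere, for every $B$ and $v$. Taking $B$ in a countable base gives $F^v=\widehat F^v\circ\Phi$ almost everywhere, and then everywhere by continuity. □

**Lemma A3** (Counting index values). *Fix a smooth class with $p$ parameters and put $M=p+1$. Almost every $(\theta_1,\dots,\theta_M)\in\Theta^M$ has the following property. Whenever $w,\hat\theta_1,\dots,\hat\theta_M$ satisfy $\hat h(w,\hat\theta_l)=h(\theta_l)$ for all $l$, there are $l$ and $\Phi\in\mathcal G$ with $\hat\theta_l=\Phi\theta_l$ and $\widehat F_w^v\circ\Phi=F^v$ for all $v$.*

*Proof.* Write $y=(\theta,\hat\theta)$ and $G_\lambda(w,y)=h_\lambda(\theta)-\hat h_\lambda(w,\hat\theta)$. Let $\mathcal R$ be the ring generated over $\mathbb Z$ by the $G_\lambda$ and all their $y$-derivatives. It is countable and closed under $y$-differentiation. Its elements are smooth in $(w,y)$ and analytic in $y$.

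*Step 1 (a manifold of matches).* Let $(w,y_0)$ be a common zero of the $G_\lambda$. Choose $R_1,\dots,R_k\in\mathcal R$ that vanish there and have independent $y$-gradients there, with $k\ge0$ maximal. Near $y_0$, the equations $R_1(w,y)=\dots=R_k(w,y)=0$ define an analytic manifold $Y$. We claim that every $G_\lambda(w,\cdot)$ vanishes on the connected component of $Y$ through $y_0$.

Choose $k$ coordinates $y_J$ whose Jacobian minor is nonzero. For each other coordinate $y_j$, define the vector field
$$X_jG=\det\frac{\partial(R_1,\dots,R_k,G)}{\partial(y_J,y_j)}.$$
These fields map $\mathcal R$ into itself and form a frame tangent to $Y$ near $y_0$. If $G\in\mathcal R$ vanishes at $(w,y_0)$, then so does $X_jG$, since otherwise $k$ would not be maximal. By induction, all iterated derivatives of $G$ along the frame vanish there. So $G|_Y$ has zero Taylor series, and analyticity proves the claim.

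*Step 2 (the exceptional tables).* Choose $M$ finite tuples $R^{(1)},\dots,R^{(M)}$ from $\mathcal R$. Consider the points $(w,y_1,\dots,y_M)$ at which each $R^{(l)}(w,y_l)$ vanishes and has independent $y$-gradients. They form a smooth manifold $\mathcal N$. By Sard's theorem, the projection $\mathcal N\to\Theta^M$ onto $(\theta_1,\dots,\theta_M)$ has a null set of critical values. Discard these values for all of the countably many choices of tuples. Also discard the tables with an entry in $Z$.

*Step 3 (one match extends to an open set).* Take a remaining table and a solution $w,(\hat\theta_l)_l$. Step 1 at each $y_l=(\theta_l,\hat\theta_l)$ gives a tuple $R^{(l)}$ and a manifold $Y_l$. The solution lies on the corresponding $\mathcal N$, so the projection has rank $2nM$ there.

The tangent vectors of $\mathcal N$ that keep $w$ fixed form $\prod_lT_{y_l}Y_l$, a subspace of codimension at most $p$. If none of the projections $Y_l\to\Theta$, $y\mapsto\theta$, were a submersion at $y_l$, the rank would be at most
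$$p+M(2n-1)<2nM.$$
So one of them is a submersion. It has a smooth local section $\theta\mapsto(\theta,\psi(\theta))$ through $y_l$. Step 1 gives $\hat h(w,\psi(\theta))=h(\theta)$, and Lemma A2 applies. □

*Proof of Theorem 1.* We first find one $\Phi\in\mathcal G$ with $\widehat F^v\circ\Phi=F^v$ for all $v$. In setting (a), apply Lemma A3 to $p+1$ fixed index values.

In setting (b), the table is almost surely dense in the support of its sampling law, and this support has positive Lebesgue measure. Let a compact set $C$ contain the competitor's table. By compactness and continuity, every $\theta$ in the support satisfies $h(\theta)=\hat h(\hat\theta)$ for some $\hat\theta\in C$. Apply Lemma A3 to the competitor's structure alone, with $p=0$. Some point of the support avoids its null set, and this gives $\Phi$.

Next apply Lemma A3 to the true structure alone. Almost surely, every $\theta(u)$ avoids the resulting null set, which does not depend on the competitor. We have
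$$h(\Phi^{-1}\hat\theta(u))=\hat h(\hat\theta(u))=h(\theta(u)).$$
So there is $\Psi_u\in\mathcal G$ with $\Phi^{-1}\hat\theta(u)=\Psi_u\theta(u)$ and $F^v\circ\Psi_u=F^v$ for all $v$. Then $\Phi_u=\Phi\circ\Psi_u$ satisfies (1). The substitution $\hat\varepsilon=\Phi_u(\varepsilon)$ gives equality of the joint laws. □

## C PROOF OF THEOREM 2: REACHING THE ISOMORPHISM

*Step 0 (common exogenous variables).* By Theorem 1, each $\Phi_{u'}^{-1}\circ\Phi_u$ preserves all $F^v$. Assumption 3(i) makes all $\Phi_u$ equal to one map $\Phi$. Apply $\Phi^{-1}$ to both the exogenous and the causal variables of $\widehat{\mathcal M}$. This gives an isomorphic model that still satisfies Assumption 2. We may therefore assume $\hat\theta=\theta$ and $\widehat F^v=F^v$.

Write $g=g^{v_0}$, $F=F^{v_0}$ and $S^v=g^{-1}\circ g^v$, and likewise with hats. Then
$$F\circ S^v=F^v=F\circ\widehat S^v.\tag{3}$$
By Assumption 1(i), every fibre of $f$ or $F$ is bounded.

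*Step 1 (the targets agree).* Let $v\in\mathcal D$ have target $i$ in $\mathcal M$ and target $j$ in $\widehat{\mathcal M}$. The structural equations give
$$S^v(\varepsilon)=\varepsilon+\delta(\varepsilon)e_i,\qquad \delta=c_i-m_i^{v_0}(g(\varepsilon)_{\mathrm{pa}(i)})=c_i+\varepsilon_i-g_i(\varepsilon),\tag{4}$$
where $\delta$ does not depend on $\varepsilon_i$. Similarly $\widehat S^v(\varepsilon)=\varepsilon+\hat\delta(\varepsilon)e_j$, where $\hat\delta$ does not depend on $\varepsilon_j$. Both shears preserve Lebesgue measure.

Let $E$ be the preimage under $g$ of the window in Assumption 3(ii), so that $\int_E\delta\ne0$. By (3), $E$ has the same preimage $E'$ under both shears. The first shear gives
$$\int_{E'}\varepsilon_i\,d\varepsilon=\int_E(\varepsilon_i-\delta)\,d\varepsilon.$$
If $j\ne i$, the second gives $\int_{E'}\varepsilon_i\,d\varepsilon=\int_E\varepsilon_i\,d\varepsilon$, a contradiction. Hence $j=i$. The two models thus have the same non-root nodes.

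*Step 2 (the reference SCM and the decoder).* On each line parallel to $e_i$, both $\delta$ and $\hat\delta$ are constant. By (3), $F$ is invariant on that line under translation by $\delta-\hat\delta$. Its fibres are bounded, so $\delta=\hat\delta$. Equation (4) then makes $\hat g_i-g_i$ constant. At a root this difference is constant by definition. Hence $\hat g=g+\beta$ for some $\beta\in\mathbb R^n$.

Translate the competitor's causal variables so that $\beta=0$, which is again an isomorphism. Now $\hat f=F\circ g^{-1}=f$. Since $g^{-1}(z)_i=z_i-m_i^{v_0}(z_{\mathrm{pa}(i)})$, the reference mechanisms agree as functions of $z$. They depend on all their parents, so the graphs agree.

*Step 3 (all regimes).* For any $v$, the map $T=\hat g^v\circ(g^v)^{-1}$ satisfies $f\circ T=f$. In a topological order of the common graph, it has the form $T(z)_i=z_i+\Delta_i(z_{<i})$. Suppose $T(z)\ne z$, and let $i$ be the first coordinate that moves. The earlier coordinates stay fixed under iteration, so
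$$T^k(z)_i=z_i+k\Delta_i(z_{<i}).$$
This is an unbounded orbit inside a fibre of $f$, which is impossible. Thus $\hat g^v=g^v$. Undoing the normalizations gives Definition 3.

*Step 4 (counterfactuals and effects).* This step follows Anonymous (2027, Appendices B and D). Write $\Phi(\varepsilon)_{\sigma(i)}=a_i\varepsilon_i+b_i$ and $\Phi_z(z)_{\sigma(i)}=a_iz_i+b_i'$. Translate do-values and parent values by $t\mapsto a_it+b_i'$. Translate perfect values and outputs of soft mechanisms by $t\mapsto a_it+b_i'-b_i$.

Each structural equation of the intervened competitor is then the corresponding true equation, multiplied by $a_i$ and shifted by $b_i'$. Solutions are unique, so
$$\hat g^v_{[\hat\iota]}\circ\Phi=\Phi_z\circ g^v_{[\iota]},\qquad \widehat F^v_{[\hat\iota]}\circ\Phi=F^v_{[\iota]}.$$
The second identity gives $\sim_{\rm CF}$. The first holds for every unit and every intervention value, so it also holds when a mediator is set to its value in another world. Each effect is a difference of expectations of $z_Y$ in such worlds. The offset cancels and the factor $a_Y$ remains. □

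## D PROOF OF PROPOSITION 3: GENERIC DECODERS

Let $\mathcal H$ be a space of continuous functions on $\mathbb R^n$, of finite dimension $N$. Say that $f$ *resolves* $\mathcal H$ if $f_\#(H\,dz)\neq0$ for every nonzero $H\in\mathcal H$. These measures are locally finite because every decoder considered is proper.

*Step 1 (openness).* If $f$ resolves $\mathcal H$, choose a basis $H_j$ and functions $\phi_1,\dots,\phi_N\in C_c(\mathbb R^d)$ for which the matrix $\big(\int H_j\,\phi_k(f)\,dz\big)_{j,k}$ is invertible. Under small uniform changes of $f$, the integrands change uniformly little and stay supported in one compact set. So the matrix stays invertible.

*Step 2 (density).* Choose $N$ points at which evaluation is injective on $\mathcal H$. By an arbitrarily small uniform change, make $f$ constant on small disjoint balls $D_k$ centred at these points. Choose smaller concentric closed balls $D_k'$ such that $H\mapsto(\int_{D_k'}H)_k$ is injective.

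On $D_k$, add $t_k\eta_k$ to the first coordinate of $f$. Here $\eta_k$ equals one on $D_k'$ and decreases linearly with the radius to zero at $\partial D_k$. Before this addition, only countably many values have a preimage of positive measure. Choose small $t_k>0$ so that the new values $x_k$ on the balls $D_k'$ are distinct and avoid those values. The preimage of $x_k$ is then $D_k'$ up to a null set. So the new decoder resolves $\mathcal H$.

*Step 3 (the assumptions).* Fix $\theta$ and put $g=g^{v_0}$. Let $\mathcal H$ be spanned by the functions $(P\gamma_\theta)\circ g^{-1}$ for $P\in\mathcal P$, the functions $m_i^{v_0}-c_i$, and the affine functions of $g^{-1}(z)$. Resolving the first two families gives Assumptions 1(ii) and 3(ii). Properness gives 1(i).

For 3(i), let $\Phi\in\mathcal G$ preserve $F=F^{v_0}$. It preserves a bounded set of positive measure, so its determinant has absolute value one. A change of variables gives
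$$\int\big(\Phi(\varepsilon)_j-\varepsilon_j\big)\,\phi(F(\varepsilon))\,d\varepsilon=0\qquad\text{for all }j\text{ and all }\phi\in C_c(\mathbb R^d).$$
The affine functions are resolved, so $\Phi$ is the identity. □

## E PROOF OF PROPOSITION 4: THE OBSTRUCTIONS

### E.1 Quadratic decoders

Take the empty graph and the single regime $z=\varepsilon$. Let $f(z)=z_1^2+z_1z_2+z_2^2=|Az|^2$, with $A$ invertible, and let $\hat f(z)=|z|^2$. For each $u$, choose an orthogonal $O_u$ such that $O_uA\varepsilon$ has diagonal covariance. Let $\hat\theta(u)$ be the parameter of this Gaussian vector. The observed laws agree.

Every $\hat f\circ\Phi$ with $\Phi\in\mathcal G$ is a sum of functions of single coordinates, so (1) fails. Let $x_1,x_2,x_{12}$ be the outcomes under $do(z_1=0)$, $do(z_2=0)$ and both together. In $\mathcal M$ we have $x-x_1-x_2+x_{12}=\varepsilon_1\varepsilon_2$. In $\widehat{\mathcal M}$ this expression is zero under every correspondence. □

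### E.2 Edge reversal

*Equivalence.* Put $\zeta=e^{i\pi/6}$ and $\ell(z)=z_1+\zeta z_2$, and note that $\zeta+\bar\zeta=\sqrt3$. In the reference regime, $\ell(z)$ equals $-\zeta^2(\varepsilon_1-\bar\zeta\varepsilon_2)$ in $\mathcal M$ and $\varepsilon_1-\bar\zeta\varepsilon_2$ in $\widehat{\mathcal M}$. Since $(-\zeta^2)^3=1$, the outcome maps agree. In the designated regime both equal $f$.

*The assumptions.* The decoder is proper. Its fibres are the orbits of the real-linear map $R$ defined by $\ell\circ R=e^{2\pi i/3}\ell$, which has determinant one. So $\mathbb E_\theta[P\mid f(\varepsilon)]=0$ implies
$$\sum_{k=0}^2(P\gamma_\theta)\circ R^k=0.$$
If $\mu\ne0$, the three Gaussians have distinct means, so their exponents differ by nonconstant polynomials. Comparing growth along a generic line gives $P=0$. This is Assumption 1(ii).

If $\Phi\in\mathcal G$ preserves $f$, then $(\ell\circ\Phi)^3=\ell^3$, so $\Phi=R^k$ for some $k\in\{0,1,2\}$. For $n=2$, the square of a linear element of $\mathcal G$ is diagonal. But $R^{2k}$ has non-real eigenvalues unless $k=0$. This gives Assumption 3(i).

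*The counterfactuals differ.* The moduli of the two regime outcomes determine $\varepsilon_1^2+\varepsilon_2^2\pm\sqrt3\varepsilon_1\varepsilon_2$. Hence they determine $\varepsilon$ up to an overall sign and a swap of coordinates. The designated outcome also determines $\varepsilon$ up to a power of $R$. These two finite groups share only the identity, so the pair of outcomes determines $\varepsilon$ outside finitely many lines.

Counterfactual consistency would therefore force corresponding counterfactual outcomes to agree as functions of $\varepsilon$. In the reference regime of $\mathcal M$, $do(z_1=1)$ gives $(-\zeta^2+\zeta\varepsilon_2)^3$. In $\widehat{\mathcal M}$, a do-intervention at node 2 gives a function of $\varepsilon_1$. One at node 1 gives $(c+\zeta\varepsilon_2)^3$ with $c$ real. Neither agrees, because $\zeta^2$ is not real. □

### E.3 The lower bound on index values

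*The true structure.* Take the empty graph and two regimes: $z=\varepsilon$ in $v_0$, and $z=\varepsilon+(0,3)$ in $v_1$. Let $Q=[0,1]^2$. Choose a proper $f$ equal to $z_1$ on $Q$ and to $z_2$ on $Q+(0,3)$. Here the space $\mathcal H$ of Appendix D consists of analytic functions, so its evaluation points can be chosen away from both squares. We may thus assume that Assumptions 1–3 hold.

*The competitors.* For a table $w\in\Theta^M$, let $\pi_1^w,\dots,\pi_{2M}^w$ be the densities of $z$ for the pairs $(u,v)$. Fix a table $w_0$ for which their second marginals are distinct. The functions $\pi_e^{w_0}(\frac12,\cdot)$ are then linearly independent on $(0,\frac12)$. Choose $\rho_1,\dots,\rho_{2M}\in C_c^\infty(0,\frac12)$ whose matrix of integrals against them is invertible. Also choose a nonzero $\rho_0\ge0$ in $C_c^\infty(\frac12,1)$.

For $\rho=\kappa\rho_0+\sum_{k\ge1}\alpha_k\rho_k$, consider the equations
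$$\int_0^1\int_t^{t+\rho(z_2)}\pi_e^w(z_1,z_2)\,dz_1\,dz_2=0,\qquad e=1,\dots,2M.\tag{5}$$
The implicit function theorem gives a smooth solution $\alpha(t,\kappa,w)$ near $(\frac12,0,w_0)$, with $\alpha(t,0,w)=0$.

Set $\kappa=\kappa(t)$, a $C^1$-small smooth bump supported near $\frac12$ with $\kappa(\frac12)>0$. Call the resulting function $\rho_{t,w}$. For $w$ near $w_0$, the map
$$T_w(t,z_2)=(t+\rho_{t,w}(z_2),\,z_2)$$
is a diffeomorphism equal to the identity outside the interior of $Q$. With the true mechanisms, the decoders $\hat f_w=f\circ T_w^{-1}$ form a smooth class with $4M$ parameters. When both models have table $w$, equation (5) says that their distribution functions agree for every $(u,v)$.

*The joint laws differ.* Consider the event $\{x^{v_0}\le\frac12,\ \frac72<x^{v_1}<4\}$. For $\varepsilon\in Q$, the competitor adds to it the region
$$\tfrac12<\varepsilon_1\le\tfrac12+\kappa(\tfrac12)\rho_0(\varepsilon_2),$$
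which has positive probability, and removes nothing. For $\varepsilon\in Q-(0,3)$, the event fails in both models because $x^{v_1}\in[0,1]$. For all other $\varepsilon$, the two models give the same outcomes. The event therefore has different probabilities in the two models. □
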